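\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title[]{Eigenvector Phase Retrieval:\\ a short proof by counting pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose $Ax = \lambda x$ and everything in this equation is known except for the signs of the entries of $x$. Steinerberger and Wu proved an exponential convergence estimate for a randomized algorithm that looks for these signs. We give a short, self-contained proof of their theorem with the same constants. The idea is to count pairs consisting of one wrong and one correct sign: this bounds the number of errors in a single line, with no Cauchy--Schwarz inequality and no case distinction. The same count applies to complex eigenvectors.
\end{abstract}

\maketitle

\section{Introduction}
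Let $\lambda \in \mathbb{R}$ be a simple eigenvalue of $A \in \mathbb{R}^{n \times n}$, where $n \geq 2$, and write the entries of an associated eigenvector as $x_i = \varepsilon_i |x_i|$. Eigenvector phase retrieval, introduced by Steinerberger \& Wu \cite{sw}, is the task of finding $\varepsilon \in \{-1,1\}^n$ from $A$, $\lambda$ and the numbers $|x_i|$. Their algorithm applies random projections to a vector $y$ and then rounds each entry to its sign. The projections are easy to analyze. The rounding takes more care, because $\varepsilon$ and $-\varepsilon$ are equally good answers: a vector with every sign wrong counts as a success.
\begin{quote}
\textbf{Problem.} Can the number of wrong signs be read off directly from a quantity that the algorithm decreases, without treating $\varepsilon$ and $-\varepsilon$ separately?
\end{quote}
It can, if we compare the entries of $y$ with each other. The algorithm decreases the sum of $(\varepsilon_i y_i - \varepsilon_j y_j)^2$ over all pairs $i<j$, and a pair with exactly one wrong sign contributes at least $y_i^2 + y_j^2$ to this sum. Adding up these contributions gives precisely the estimate that is needed.

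We briefly describe the earlier work. The algorithm is an instance of the Random Kaczmarz method, and our computation of the expected gain in one step is that of Strohmer \& Vershynin \cite{sv}. The version for matrices with a nullspace is in Zouzias \& Freris \cite[Theorem 2]{zf}; see also \cite[Lemma 1]{sw}. Our rounding inequality is equivalent to \cite[Lemma 2]{sw} and can also be deduced from Cantelli's inequality \cite{cantelli}. Rounding errors are commonly estimated through the distance from the true vector to a well-chosen multiple of $y$, see Liu, Yue \& So \cite[Propositions 1 and 2]{lys} or Vijaykumar \& Reich \cite{vr}. We use instead Lagrange's identity, together with the habit, familiar from spectral graph theory, of keeping only the terms that cross a cut. These tools are classical; our contribution is the proof obtained by combining them.

\section{Results}
\subsection{Summary.} The paper is organized as follows.
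\begin{enumerate}
\item \S 2.2 recalls the algorithm. \S 2.3 states the theorem of Steinerberger \& Wu and compares our proof with theirs.
\item \S 3.1 and \S 3.2 contain the whole proof. They use none of the cited results.
\item \S 3.3, which is not needed for the theorem, treats complex eigenvectors.
\end{enumerate}

\subsection{The Algorithm.} As in \cite{sw}, we assume that no entry of $x$ vanishes. Put
$$ D = \operatorname{diag}(|x_1|, \dots, |x_n|) \qquad \mbox{and} \qquad C = D^{-1} A D - \lambda \cdot \mathrm{Id}_{n \times n}.$$
Since $x = D \varepsilon$, we have $C \varepsilon = 0$: the rows $c_1, \dots, c_n$ of $C$ are orthogonal to $\varepsilon$.
\begin{quote}
\textbf{Algorithm} (Algorithm 1 in \cite{sw})\textbf{.} Let $0 \neq y_0 \in \mathbb{R}^n$.
\begin{enumerate}
\item At each step, independently of the past, draw an index $i$ with probability $\|c_i\|^2/\|C\|_F^2$.
\item Project onto the hyperplane orthogonal to $c_i$,
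$$ y_{k+1} = y_k - \frac{\langle y_k, c_i \rangle}{\|c_i\|^2}\, c_i.$$
\item Return the signs of the entries of the last iterate.
\end{enumerate}
\end{quote}
Here $\|C\|_F^2 = \sum_i \|c_i\|^2$, and a vanishing row is never drawn.

\subsection{The Theorem.} Let $\sigma_1(C) \geq \dots \geq \sigma_n(C) = 0$ be the singular values of $C$. The wrong signs after $k$ steps form the set
$$ S = \{ 1 \leq i \leq n : \operatorname{sign}((y_k)_i) \neq \varepsilon_i \},$$
where any convention for $\operatorname{sign}(0)$ may be used.

\begin{thm}[Steinerberger \& Wu \cite{sw}]
Suppose $\sigma_{n-1}(C) > 0$. For every starting vector $y_0$ and every $k \geq 0$,
$$ \mathbb{E}\left[ \min\{\#S, n - \#S\} \cdot \|y_k\|^2 \right] \leq n \left( 1 - \frac{\sigma_{n-1}^2(C)}{\|C\|_F^2} \right)^k \|y_0\|^2.$$
When $y_0$ is uniformly distributed on a sphere with center $0$, we also have
$$ \mathbb{E}\, \|y_k\|^2 \geq \frac{\|y_0\|^2}{n} \qquad \mbox{for every } k \geq 0.$$
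\end{thm}

The only earlier proof known to us is the one in \cite{sw}. It splits each iterate into a multiple of $\varepsilon$ and a remainder and derives a recursion for the remainder. To pass from the remainder to $\#S$, it bounds $\langle y_k, \varepsilon \rangle$ from above by one application of Cauchy--Schwarz and from below by another, takes the worse of the two bounds, and converts back with the Pythagorean theorem. The main simplification here is that this entire passage is replaced by one count, in which $S$ and its complement play the same role. The splitting and the recursion for the remainder are also no longer needed. What the two proofs share is the one-step computation from \cite{sv}.

\section{Proof}
The argument follows a single quantity, the quadratic form
$$ Q(y) = n \|y\|^2 - \langle y, \varepsilon \rangle^2.$$
We first write $Q$ as a sum over pairs, which shows that it controls the number of wrong signs. We then observe that the algorithm lowers the first term of $Q$ and leaves the second term alone.

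\subsection{Counting pairs.}
\begin{lemma}
Let $y \in \mathbb{R}^n$ and $S = \{ i : \operatorname{sign}(y_i) \neq \varepsilon_i \}$. Then
$$ Q(y) \geq \min\{\#S, n - \#S\} \cdot \|y\|^2.$$
\end{lemma}
\begin{proof}
Put $z_i = \varepsilon_i y_i$, so that $Q(y) = n \sum_i z_i^2 - (\sum_i z_i)^2$. If $i \in S$ and $j \notin S$, then $z_i \leq 0 \leq z_j$ and hence $(z_i - z_j)^2 \geq y_i^2 + y_j^2$. Keeping only these pairs,
$$ Q(y) = \sum_{i<j} (z_i - z_j)^2 \geq \sum_{i \in S,\ j \notin S} (y_i^2 + y_j^2) \geq \min\{\#S, n - \#S\} \cdot \|y\|^2.$$
The equality is checked by expanding the squares. The last step holds because each index belongs to either $\#S$ or $n - \#S$ of the pairs that were kept.
\end{proof}

\subsection{Proof of the Theorem.}
\begin{proof}
Since $c_i \perp \varepsilon$, a step of the algorithm does not change $\langle y_k, \varepsilon \rangle$. Being an orthogonal projection, it lowers $\|y_k\|^2$ by $\langle y_k, c_i \rangle^2 / \|c_i\|^2$. Averaging with the weights $\|c_i\|^2/\|C\|_F^2$ gives
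\begin{equation} \label{eq:step}
\mathbb{E}\left[ Q(y_{k+1}) \mid y_k \right] = Q(y_k) - \frac{n \|C y_k\|^2}{\|C\|_F^2}.
\end{equation}
Expanding any $y$ in orthonormal right singular vectors $v_1, \dots, v_n$ of $C$, the last of which is $v_n = \varepsilon/\sqrt{n}$, we find
\begin{equation} \label{eq:gap}
n \|Cy\|^2 \geq n\, \sigma_{n-1}^2(C) \sum_{j<n} \langle y, v_j \rangle^2 = \sigma_{n-1}^2(C)\, Q(y).
\end{equation}
Thus $\mathbb{E}\, Q(y_{k+1}) \leq \rho\, \mathbb{E}\, Q(y_k)$, where $\rho = 1 - \sigma_{n-1}^2(C)/\|C\|_F^2 \geq 0$, and the Lemma yields
$$ \mathbb{E}\left[ \min\{\#S, n - \#S\} \cdot \|y_k\|^2 \right] \leq \mathbb{E}\, Q(y_k) \leq \rho^k Q(y_0) \leq n \rho^k \|y_0\|^2.$$
If $y_0$ is uniform on a sphere with center $0$, then $Q \geq 0$ gives
$$ n\, \mathbb{E}\, \|y_k\|^2 \geq \mathbb{E}\, \langle y_k, \varepsilon \rangle^2 = \mathbb{E}\, \langle y_0, \varepsilon \rangle^2 = \|y_0\|^2.$$
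In the last step the mixed terms have mean zero, because flipping the sign of one coordinate preserves the distribution of $y_0$.
\end{proof}

\subsection{A Look at Complex Eigenvectors.} The case of complex $A$, $\lambda$ and $x$ was set aside in \cite{sw}. The unknowns $\varepsilon_i = x_i/|x_i|$ are then phases, determined up to a common rotation. Pairs do not see this rotation either, and the count goes through with the same constant.

Define $C$ as before, let $\langle u, v \rangle = \sum_i u_i \overline{v_i}$, and let $c_i$ be the complex conjugate of the $i$-th row of $C$, so that $(Cy)_i = \langle y, c_i \rangle$. Run the algorithm in $\mathbb{C}^n$. For $y \in \mathbb{C}^n$, write $y_i = r_i w_i$ with $r_i \geq 0$ and $|w_i| = 1$ (say $w_i = 1$ if $y_i = 0$), and measure the error in the phases by
$$ d(y) = \frac{1}{4} \min_{|\omega| = 1} \| w - \omega \varepsilon \|^2 = \frac{n - |\langle w, \varepsilon \rangle|}{2}.$$
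If $w$ and $\varepsilon$ are real and differ exactly on $S$, this equals $\min\{\#S, n - \#S\}$.

\begin{proposition}
The Theorem holds in $\mathbb{C}^n$ with $d(y_k)$ in place of $\min\{\#S, n - \#S\}$.
\end{proposition}
\begin{proof}
Let $Q(y) = n\|y\|^2 - |\langle y, \varepsilon \rangle|^2$. Equations \eqref{eq:step} and \eqref{eq:gap} and the rest of \S 3.2 are unchanged once squares of inner products are read as squared moduli. It therefore suffices to prove $Q(y) \geq d(y) \|y\|^2$. Put $u_i = \overline{\varepsilon_i}\, w_i$ and $z_i = \overline{\varepsilon_i}\, y_i = r_i u_i$. The two summands in
$$ z_i - z_j = \frac{r_i + r_j}{2} (u_i - u_j) + \frac{r_i - r_j}{2} (u_i + u_j)$$
are perpendicular in the plane, since $|u_i| = |u_j|$. Hence
$$ |z_i - z_j|^2 \geq \frac{r_i^2 + r_j^2}{4}\, |u_i - u_j|^2$$
(compare \cite[Proposition 1]{lys}). Summing over all pairs, we obtain
\begin{align*}
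Q(y) = \sum_{i<j} |z_i - z_j|^2 &\geq \frac{1}{4} \sum_{i=1}^n r_i^2 \sum_{j=1}^n |u_j - u_i|^2 \\
&= \frac{1}{4} \sum_{i=1}^n r_i^2\, \| w - u_i \varepsilon \|^2 \geq d(y) \|y\|^2. \qedhere
\end{align*}
\end{proof}

\end{document}
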